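# OPTIMIZATION PROBLEMS FOR LIPSCHITZ SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a first-order multiplier rule for functions of measurable sets on a finite nonatomic measure space, under pointwise constraints and finitely many inequalities and equalities. The rule applies to all functions that are Lipschitz near the solution in the symmetric difference metric; no differentiability, expansion, or convexity is assumed. It also applies to functions differentiable at the solution alone, provided that those defining equalities are continuous nearby. It therefore contains the multiplier rules of Morris, Corley, and Dorosiewicz. In the proof, Lyapunov's convexity theorem is replaced by an approximation theorem for uniformly continuous set functions.

2020 Mathematics Subject Classification. 90C48, 49J52.

## 1. Introduction

This paper deals with necessary optimality conditions in problems whose unknowns are measurable sets. Such problems occur in hypothesis testing, regional planning, and optimal design. Their data need not be differentiable. For instance, the largest probability of a set under a family of uniformly bounded densities is a Lipschitz function of the set, and so is the distance to a prescribed class of sets.

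Multiplier rules for differentiable set functions with inequality constraints are due to Morris [12] and Corley [3]. Dorosiewicz [4, Theorem 5.1] added pointwise constraints, and it is his theorem that we generalize. The nonsmooth rules for set functions known to us require additional structure, such as a minimax objective [17] or convexity and subdifferentiability (see [8]). In linear spaces, Halkin [6] treated equalities that are continuous near the solution and differentiable at it. Ioffe [7] treated Lipschitz data through the derivative of Michel and Penot [11], and Ye [16] treated mixtures of the two. These theorems cannot be transferred simply by extending a set function to $L^1$ (Example 2.2).

The paper has four further parts. Section 2 states the problem. Section 3 shows that the mean values of a uniformly continuous set function under fine random modifications are almost attained by a continuous family of sets (Theorem 3.3). Section 4 uses these mean values to define a generalized derivative, which is finite for every Lipschitz set function. Section 5 contains the main result, Theorem 5.1. Compared with [4], it removes differentiability and admits equality constraints, and one multiplier serves all the variations considered, whatever the shapes of the modified sets. For functions that are *additive in the mean*, a class strictly larger than that of differentiable functions, the rule can be stated without any derivative (Corollaries 5.2 and 5.4).

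Several tools are borrowed. Our mean value is a form of Owen's multilinear extension [13]. Removing randomization by concentration is familiar from game theory [2]. The derivative is modelled on [11], and fixed point arguments with sets of matrices are in the tradition of Warga [15], Halkin, and Sussmann.

## 2. The optimization problem

Let $(X,M,\mu)$ be a space with a finite nonatomic positive measure, normalized so that $\mu(X)=1$. For $S=(S_1,\dots,S_k)\in M^k$ put $\chi_S=(\chi_{S_1},\dots,\chi_{S_k})$. Let $v$ be a measurable map from $X$ to the nonempty subsets of $\{0,1\}^k$, and let
$$\mathcal S=\{S\in M^k:\chi_S(x)\in v(x)\text{ for a.a. }x\}.$$
We identify elements that agree almost everywhere. The metric
$$\rho(S,T)=\mu\{x:\chi_S(x)\ne\chi_T(x)\}$$
is equivalent, within a factor $k$, to $\sum_j\mu(S_j\triangle T_j)$. Gluing finitely many elements of $\mathcal S$ along a measurable partition gives an element of $\mathcal S$.

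Given $F_0,\dots,F_m:\mathcal S\to\mathbb R$ and $0\le s\le m$, we consider the problem
$$F_0(S)\longrightarrow\min,\qquad S\in\mathcal S,\tag{2.1}$$
$$F_i(S)\le0\quad(1\le i\le s),\qquad F_i(S)=0\quad(s<i\le m).\tag{2.2}$$
A *local solution* is a feasible element that minimizes $F_0$ among the feasible elements of some $\rho$-neighbourhood.

**Definition 2.1** (see [3, 4, 12])**.** A function $F$ is *differentiable* at $S^*$, with derivative $f\in L^1(\mu;\mathbb R^k)$, if
$$F(S)-F(S^*)=\int_X f\cdot(\chi_S-\chi_{S^*})\,d\mu+o(\rho(S,S^*)).$$

**Example 2.2.** On $L^1[0,1]$ consider the convex Lipschitz functional $J(u)=\|u-\int u\|_1-\int u$. We have $J(\chi_S)=\mu(S)-2\mu(S)^2$, so the empty set is a local minimizer among sets. However, $J(1)-J(0)=-1$, so no subgradient of $J$ at $0$ is nonnegative. Thus even a convex Lipschitz extension may give a false optimality condition.

## 3. Some properties of random modifications

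Fix $S^*\in\mathcal S$. For $T\in\mathcal S$ write
$$E_T=\{x:\chi_T(x)\ne\chi_{S^*}(x)\},\qquad |T|=\mu(E_T).$$
For a finite set $\eta\subset\mathcal S\setminus\{S^*\}$, define $[\eta]\in\mathcal S$ as follows. At a point belonging to $E_T$ for exactly one $T\in\eta$, it agrees with that $T$. At all other points it agrees with $S^*$. Adding $T$ to $\eta$ changes $[\eta]$ only on $E_T$, so
$$\rho([\eta],[\eta'])\le\sum_{T\in\eta\triangle\eta'}|T|.\tag{3.1}$$

**Definition 3.1.** A *weight* is a finitely supported function $h:\mathcal S\setminus\{S^*\}\to[0,\infty)$. We put
$$\|h\|=\Big\|\sum_Th(T)\chi_{E_T}\Big\|_\infty,\qquad \operatorname{mesh}h=\max\{|T|:h(T)>0\},$$
with $\operatorname{mesh}0=0$. A *direction* is a sequence $h=(h_n)$ of weights such that $\|h\|:=\sup_n\|h_n\|<\infty$ and $\operatorname{mesh}h_n\to0$. Directions form a convex cone under termwise operations. A *polytope* is the convex hull of finitely many directions.

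The simplest example is a *direction towards* $S\in\mathcal S$. Divide $E_S$ into finitely many pieces of positive measure at most $1/n$. Then let $h_n$ give weight one to each element that agrees with $S$ on one piece and with $S^*$ elsewhere.

Every weight satisfies $h(T)\le\|h\|$ and $\sum_Th(T)|T|\le\|h\|$. Let $\xi_T$ be independent random variables, uniform on $(0,1)$; only finitely many are used at a time. For a weight with $\|h\|\le1$ and a scalar or vector function $F$ on $\mathcal S$, put
$$\eta(h)=\{T:\xi_T<h(T)\},\qquad R(h)=[\eta(h)],\qquad \bar F(h)=\mathbb E F(R(h)).$$
The expectation is a finite sum. By a *remainder* we mean a bounded function $r$ on $\mathcal S$ with $r(S^*)=0$ and $r(S)=o(|S|)$ as $|S|\to0$.

**Lemma 3.2.** *Let $g,h$ be weights with $\|g\|,\|h\|\le1$, and let $G:\mathcal S\to\mathbb R$ be $K$-Lipschitz. Then:*

1. $|\bar G(h)-\bar G(g)|\le K\sum_T|h(T)-g(T)|\,|T|$.
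2. $\operatorname{Var}G(R(h))\le K^2\|h\|\operatorname{mesh}h$.
3. *For every remainder $r$ and every $\varepsilon>0$ there is $\delta>0$ such that $\|h\|+\operatorname{mesh}h\le\delta$ implies*
$$\mathbb E|r(R(h))|+\sum_Th(T)|r(T)|\le\varepsilon\|h\|.$$

**Proof.** The element $T$ belongs to $\eta(h)\triangle\eta(g)$ with probability $|h(T)-g(T)|$. Hence (1) follows from (3.1).

For (2), reveal the events $T\in\eta(h)$ one at a time. Given the past, the corresponding martingale increment of $G(R(h))$ takes two values, with probabilities $h(T)$ and $1-h(T)$. These values differ by at most $K|T|$. The increments are orthogonal, so the variance is at most $K^2\sum_Th(T)|T|^2$.

For (3), choose $C$ such that $|r(S)|\le\varepsilon|S|/4+C|S|^2$ on $\mathcal S$. We have $\mathbb E|R(h)|\le\|h\|$. Applying (2) to $S\mapsto|S|$ gives
$$\mathbb E|R(h)|^2\le\|h\|^2+\|h\|\operatorname{mesh}h.$$
The left side of (3) is therefore at most $\|h\|(\varepsilon/2+C\|h\|+2C\operatorname{mesh}h)$. □

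A bounded uniformly continuous function $G$ is the uniform limit, as $K\to\infty$, of the Lipschitz functions $\inf_T\{G(T)+K\rho(\cdot,T)\}$. For such $G$ and every direction with $\|h\|\le1$, Lemma 3.2(2) therefore gives
$$\mathbb E|G(R(h_n))-\bar G(h_n)|\longrightarrow0.\tag{3.2}$$
For a vector measure with an integrable density, applying this to multiples of a direction towards $S$ shows that the closure of the range is convex. Equality constraints require a version that depends continuously on parameters.

**Theorem 3.3.** *Let $G:\mathcal S\to\mathbb R^q$ be bounded and uniformly continuous. Let $h^1,\dots,h^N$ be directions, and write $y\cdot h_n=\sum_jy_jh^j_n$. Let $Y\subset[0,b]^N$ be compact, with $\|y\cdot h_n\|\le1$ for all $y\in Y$ and all $n$.*

*Then the maps $y\mapsto\bar G(y\cdot h_n)$ are equicontinuous. Moreover, for every $\varepsilon>0$ and all sufficiently large $n$ there is a continuous map $\Phi:Y\to\mathcal S$ such that*
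$$|G(\Phi(y))-\bar G(y\cdot h_n)|\le\varepsilon\qquad(y\in Y).$$

**Proof.** By uniform approximation we may assume that $G$ is $K$-Lipschitz. Put $H=\sum_jh^j$. The proof of Lemma 3.2(1) gives
$$|\bar G(y\cdot h_n)-\bar G(z\cdot h_n)|\le K\|H\|\,|y-z|_\infty,\tag{3.3}$$
which proves equicontinuity.

Since $\mu$ is nonatomic, there is a uniformly distributed measurable function $\sigma:X\to[0,1]$. Fix $\theta\in(0,1)$. For a realization of the variables $\xi_T$, let $\Phi(y)$ agree at the point $x$ with
$$R\big((1-\theta\sigma(x))\,y\cdot h_n\big).$$
This glues finitely many elements of $\mathcal S$, so $\Phi(y)\in\mathcal S$. The element $\Phi(y)$ is determined by the finitely many sets
$$\{x:\xi_T<(1-\theta\sigma(x))(y\cdot h_n)(T)\},\qquad H_n(T)>0.$$
For each $y$, the corresponding equality holds only on a null set, because $\xi_T>0$ and the level sets of $\sigma$ are null. These sets thus depend continuously on $y$ in measure. Hence $\Phi$ is continuous for every realization.

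Choose a finite $\theta$-net $Y_0\subset Y$ in the maximum norm, and put $c=b+1$. If $z\in Y_0$ and $|y-z|_\infty\le\theta$, then
$$|(1-\theta\sigma(x))(y\cdot h_n)(T)-(z\cdot h_n)(T)|\le c\theta H_n(T).$$
It follows that $\rho(\Phi(y),R(z\cdot h_n))\le Z_z$, where
$$Z_z=\sum_T|T|\,\mathbf 1\{|\xi_T-(z\cdot h_n)(T)|\le c\theta H_n(T)\}.$$
By independence,
$$\mathbb EZ_z\le2c\theta\|H\|,\qquad \operatorname{Var}Z_z\le2c\theta\|H\|\operatorname{mesh}H_n\longrightarrow0.$$
Chebyshev's inequality and (3.2) show that, for all large $n$, some realization satisfies
$$Z_z\le2c\theta\|H\|+\theta,\qquad |G(R(z\cdot h_n))-\bar G(z\cdot h_n)|\le\theta$$
for every $z\in Y_0$. For this realization, (3.3) yields
$$\sup_{y\in Y}|G(\Phi(y))-\bar G(y\cdot h_n)|\le\theta\big(K(2c+1)\|H\|+K+1\big).$$
It suffices to take $\theta$ small. □

## 4. Generalized derivatives of set functions

Let $\mathcal U$ be the space of functions $F=G+r$, where $G$ is bounded and uniformly continuous and $r$ is a remainder. Such an $F$ is continuous at $S^*$, but need not be continuous elsewhere. For directions $g,h$ and small $t>0$, put
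$$Q_nF(t,g,h)=\frac{\bar F(tg_n+th_n)-\bar F(tg_n)}t,\qquad \Delta_F(h_n)=\sum_Th_n(T)\big(F(T)-F(S^*)\big).$$

**Definition 4.1.** The *generalized derivative* of $F\in\mathcal U$ at $S^*$ in the direction $h$ is
$$F^\diamond(h)=\sup_P\ \limsup_{t\downarrow0}\ \sup_{g\in P}\ \limsup_{n\to\infty}Q_nF(t,g,h),\tag{4.1}$$
where $P$ runs over all polytopes. We call $F$ *tame* at $S^*$ if $F^\diamond(h)<\infty$ and $(-F)^\diamond(h)<\infty$ for every direction $h$.

We call $F\in\mathcal U$ *additive in the mean* at $S^*$ if, for every polytope $P$,
$$\sup_{g\in P}\ \limsup_{n\to\infty}|\bar F(tg_n)-F(S^*)-t\Delta_F(g_n)|=o(t).\tag{4.2}$$

By Lemma 3.2(3), adding a remainder changes neither $F^\diamond$ nor these two properties. In particular, they depend only on the values near $S^*$. We therefore also apply them to functions that agree near $S^*$ with a member of $\mathcal U$, and tacitly replace such functions by that member.

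Upper limits are subadditive, and $F^\diamond\ge-(-F)^\diamond$. Hence tame functions form a linear space, on which $F\mapsto F^\diamond(h)$ is finite and sublinear for each $h$.

For $\varphi:\mathbb R^q\to\mathbb R$ Lipschitz near $z$, the Michel–Penot derivative [11] is
$$\varphi^\diamond(z;w)=\sup_{u\in\mathbb R^q}\limsup_{t\downarrow0}\frac{\varphi(z+tu+tw)-\varphi(z+tu)}t.$$
It is the support function of a nonempty compact convex set $\partial^\diamond\varphi(z)$. This set consists of the gradient alone if $\varphi$ is differentiable at $z$.

**Proposition 4.2.**

1. *Every function that is $K$-Lipschitz near $S^*$ is tame, and $|F^\diamond(h)|\le K\|h\|$.*
2. *Every function additive in the mean is tame. For each direction $h$, the sequence $\Delta_F(h_n)$ is bounded and $F^\diamond(h)=\limsup_n\Delta_F(h_n)$.*
3. *Let $\tau_1,\dots,\tau_q:X\to X$ be measurable maps under which null sets have null preimages. If $c(\cdot,a_1,\dots,a_q)$ is integrable for all $a_l\in\{0,1\}^k$, then*
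$$G(S)=\int_Xc\big(x,\chi_S(\tau_1x),\dots,\chi_S(\tau_qx)\big)\,d\mu$$
*is additive in the mean. So is every function differentiable at $S^*$.*
4. *Suppose that the components of $G:\mathcal S\to\mathbb R^q$ are additive in the mean and that $\varphi$ is Lipschitz near $z=G(S^*)$. Then $\varphi\circ G$ is tame and*
$$(\varphi\circ G)^\diamond(h)\le\limsup_n\varphi^\diamond(z;\Delta_G(h_n)).$$

**Proof.** (1) Extend $F$ from a neighbourhood of $S^*$ to a $K$-Lipschitz function on the bounded metric space $\mathcal S$, and apply Lemma 3.2(1).

(2) Since $\bar F$ is bounded, (4.2) with $P=\{h\}$ and one small $t$ shows that $\Delta_F(h_n)$ is bounded. Now apply (4.2) to the polytopes $P$ and $P+h$ and subtract. The same argument applies to $-F$.

(3) Put $c_0(x)=\max_a|c(x,a)|$. The images of the measure $c_0\mu$ under the maps $\tau_l$ are finite and absolutely continuous with respect to $\mu$. Thus $G$ is bounded and uniformly continuous.

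For a weight with $\|h\|\le1$, let $N(x)$ be the number of $T\in\eta(h)$ for which $E_T$ contains one of the points $\tau_lx$. Consider the integrand of
$$G(R(h))-G(S^*)-\sum_{T\in\eta(h)}\big(G(T)-G(S^*)\big).$$
It vanishes where $N\le1$. Elsewhere its absolute value is at most $2(N+1)c_0\le3N(N-1)c_0$. Independence gives $\mathbb E[N(N-1)]\le q^2\|h\|^2$ almost everywhere. Consequently,
$$|\bar G(h)-G(S^*)-\Delta_G(h)|\le3q^2\|h\|^2\int_X c_0\,d\mu,$$
which implies (4.2). Near $S^*$, a differentiable function is the sum of a remainder and such a $G$, with $q=1$ and $\tau_1$ the identity.

(4) We may assume that $\varphi$ is globally $K$-Lipschitz. Write $G=G'+r$ as in the definition of $\mathcal U$. Then $\varphi\circ G-\varphi\circ G'$ is a remainder, so $\varphi\circ G\in\mathcal U$. By (3.2) for $G'$, Lemma 3.2(3), and (4.2),
$$\sup_{g\in P}\limsup_n\mathbb E|G(R(tg_n))-z-t\Delta_G(g_n)|=o(t)$$
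for every polytope $P$. In (4.1) we may therefore replace $Q_n(\varphi\circ G)(t,g,h)$ by
$$\frac{\varphi(z+tu+tw)-\varphi(z+tu)}t,\qquad u=\Delta_G(g_n),\quad w=\Delta_G(h_n).$$
By (2), applied to $h$ and the vertices of $P$, the pairs $(u,w)$ stay in a compact set. The quotients are Lipschitz in $(u,w)$, uniformly in $t$. On that compact set they are thus at most $\varphi^\diamond(z;w)+o(1)$, uniformly as $t\downarrow0$. This proves the inequality. Applying it also to $-\varphi$ proves tameness. □

**Example 4.3.** Let $X=\mathbb R/\mathbb Z$, $\mathcal S=M$, and $\tau x=x+1/2$. The function $G(S)=\mu(S\cap\tau^{-1}S)$ is additive in the mean at every $S^*$, but is differentiable nowhere. Indeed, take a small $B\subset[0,1/2)$ on which $\chi_{S^*}$ and $\chi_{S^*}\circ\tau$ are constant. Then
$$G(S^*\triangle(B\cup\tau B))-G(S^*\triangle B)-G(S^*\triangle\tau B)+G(S^*)=\pm2\mu(B),$$
whereas differentiability would make this $o(\mu(B))$.

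The next example verifies the hypotheses in a case where no Lipschitz estimate is assumed. It is not used in the proof of Theorem 5.1. The calculation is related to the expansions of homogenized coefficients under Bernoulli perturbations in [5].

**Example 4.4.** Let $X\subset\mathbb R^d$ be a bounded smooth domain with normalized Lebesgue measure. Let $A_S(x)=A(x,\chi_S(x))$, where the matrices $A(x,a)$ are measurable, uniformly bounded, and uniformly elliptic. For $\phi\in L^2(X;\mathbb R^d)$ put $\Gamma_S\phi=\nabla u$, where $u\in H_0^1(X)$ solves $\operatorname{div}(A_S\nabla u)=\operatorname{div}\phi$. We claim that, for fixed $\phi,\psi\in L^2(X;\mathbb R^d)$,
$$G(S)=\langle\psi,\Gamma_S\phi\rangle$$
is uniformly continuous and additive in the mean.

The operators $\Gamma_S$ are uniformly bounded on $L^2$. With $B=A_V-A_U$, they satisfy
$$\Gamma_V-\Gamma_U=-\Gamma_VB\Gamma_U=-\Gamma_UB\Gamma_V.\tag{4.3}$$
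By Meyers' theorem [10], they are also uniformly bounded on $L^p$ for some $p>2$. Approximating $\phi$ by bounded fields shows that the functions $|\Gamma_S\phi|^2$ are uniformly integrable. Uniform continuity now follows from (4.3).

Write $e_S=\Gamma_S\phi$ and $p_S=\Gamma_S^*\psi$, omitting the subscript when $S=S^*$. From (4.3),
$$G(V)-G(U)=-\langle p_U,Ke_U\rangle,\qquad K=B-B\Gamma_VB.\tag{4.4}$$
Let $h$ be a weight with $\kappa=\|h\|\le1/2$. Since $\bar G$ is affine in each $h(T)$,
$$\bar G(h)-G(S^*)=\int_0^1\sum_Th(T)\,\mathbb E[G(V_T)-G(U_T)]\,d\theta,\tag{4.5}$$
where $U_T=[\eta(\theta h)\setminus\{T\}]$ and $V_T=[\eta(\theta h)\cup\{T\}]$.

Let $B_T,K_T$ be the operators in (4.4) for the pair $(U_T,V_T)$, and let $B_T^0,K_T^0$ be those for $(S^*,T)$. Denote multiplication by $\chi_{E_T}$ by $I_T$. Both $K_T$ and $K_T^0$ are uniformly bounded and are unchanged by multiplication by $I_T$ on either side. Thus the difference between $G(V_T)-G(U_T)$ and $G(T)-G(S^*)$ is bounded in absolute value by
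$$C\|I_T(p_{U_T}-p)\|_2\|I_Te_{U_T}\|_2+C\|I_Tp\|_2\Big(\|I_T(e_{U_T}-e)\|_2+\|(K_T-K_T^0)e\|_2\Big).\tag{4.6}$$

Put $R=R(\theta h)$. Almost every point belongs to $E_R$ with probability at most $\kappa$. Hence (4.3) and its adjoint give $\mathbb E(\|e_R-e\|_2^2+\|p_R-p\|_2^2)\le C\kappa$. The law of $U_T$ is that of $R$ conditioned on $T\notin\eta(\theta h)$, an event of probability at least $1/2$. Using $\sum_Th(T)\chi_{E_T}\le\kappa$, we obtain
$$\sum_Th(T)\,\mathbb E\big(\|I_T(e_{U_T}-e)\|_2^2+\|I_T(p_{U_T}-p)\|_2^2\big)\le C\kappa^2,$$
$$\sum_Th(T)\,\mathbb E\big(\|I_Te_{U_T}\|_2^2+\|I_Tp\|_2^2\big)\le C\kappa.$$

Let $W$ be the union of the sets $E_{T'}$ with $T'\in\eta(\theta h)\setminus\{T\}$. Both $B_T-B_T^0$ and $A_{V_T}-A_T$ vanish outside $W$. Replacing the factors of $K_T$ one at a time and using (4.3) gives
$$\|(K_T-K_T^0)e\|_2\le C\big(\|\chi_WI_Te\|_2+\|\chi_W\Gamma_TB_T^0e\|_2\big).$$
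Only $W$ is random on the right, and $\mathbb P(x\in W)\le\kappa$ for a.a. $x$. Therefore
$$\sum_Th(T)\,\mathbb E\|(K_T-K_T^0)e\|_2^2\le C\kappa\sum_Th(T)\|I_Te\|_2^2\le C\kappa^2.$$
By (4.5), (4.6), and the Cauchy–Schwarz inequality, $|\bar G(h)-G(S^*)-\Delta_G(h)|\le C\|h\|^{3/2}$. This proves the claim.

## 5. Properties of local solutions

We now prove the multiplier rule.

**Theorem 5.1.** *Let $S^*$ be a local solution of (2.1) and (2.2). Suppose that*

- (a) *$\mu$ is finite and nonatomic;*
- (b) *$F_0,\dots,F_m$ are tame at $S^*$; this holds, in particular, if each is the sum of a function Lipschitz near $S^*$ and a function differentiable at $S^*$;*
- (c) *$F_{s+1},\dots,F_m$ are continuous in a neighbourhood of $S^*$.*

(1) *There are numbers $\lambda_0,\dots,\lambda_m$, not all zero, with*
$$\lambda_i\ge0\quad(0\le i\le s),\qquad\lambda_iF_i(S^*)=0\quad(1\le i\le s),\tag{5.1}$$
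*such that the Lagrangian $L=\sum_{i=0}^m\lambda_iF_i$ satisfies*
$$L^\diamond(h)\ge0\qquad\text{for every direction }h.\tag{5.2}$$

(2) *We may take $\lambda_0=1$ if, for every nonzero $\lambda$ satisfying (5.1) with $\lambda_0=0$, some direction $h$ gives $(\sum_i\lambda_iF_i)^\diamond(h)<0$. When $m=s$, it suffices that one direction satisfy $F_i^\diamond(h)<0$ for all active constraints.*

**Proof.** Inactive inequalities hold near $S^*$, by continuity at that point. We discard them and give them zero multipliers. After subtracting a constant from $F_0$, we may assume that $F=(F_0,\dots,F_m)$ vanishes at $S^*$.

Suppose that (1) is false. In four steps we construct a feasible element, as close to $S^*$ as we wish, at which $F_0<0$.

*Step 1. Reduction to finitely many directions.* Put
$$\Lambda=\{\lambda\in\mathbb R^{m+1}:|\lambda|=1,\ \lambda_0,\dots,\lambda_s\ge0\}.$$
For each direction $h$, the function $\lambda\mapsto(\lambda\cdot F)^\diamond(h)$ is finite and sublinear on $\mathbb R^{m+1}$, and hence continuous. At every point of the compact set $\Lambda$, one of these functions is negative. There are therefore directions $h^1,\dots,h^N$ and $c>0$ such that
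$$\min_jp_j(\lambda)\le-c\quad(\lambda\in\Lambda),\qquad\text{where }p_j(\lambda)=(\lambda\cdot F)^\diamond(h^j).\tag{5.3}$$
Let $D_j\subset\mathbb R^{m+1}$ be the nonempty compact convex set with support function $p_j$. Put $a=\sum_j\max_{z\in D_j}|z|$, and choose $b>1$ with
$$cb>a+s+2.\tag{5.4}$$
Let $Y=[1,b]^N$ and $D(y)=\sum_jy_jD_j$.

*Step 2. Location of the mean values.* Let $P$ be the polytope of directions $\sum_jz_jh^j$ with $z\in[0,b]^N$. Given $\varepsilon>0$, compactness provides $\delta>0$ and finitely many vectors $\lambda\in\mathbb R^{m+1}$ for which the inequalities $\lambda\cdot z\le p_j(\lambda)+\delta$ together imply $\operatorname{dist}(z,D_j)<\varepsilon$. Applying (4.1) to these finitely many functions $\lambda\cdot F$, we get
$$\lim_{t\downarrow0}\ \sup_{g\in P}\ \limsup_n\operatorname{dist}\big(Q_nF(t,g,h^j),D_j\big)=0.$$
For $y\in Y$, the directions $g^j=y_j^{-1}\sum_{l<j}y_lh^l$ belong to $P$. Since $\bar F(0)=0$, telescoping gives
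$$t^{-1}\bar F(t\,y\cdot h_n)=\sum_jy_j\,Q_nF(ty_j,g^j,h^j).$$
Consequently,
$$\lim_{t\downarrow0}\ \sup_{y\in Y}\ \limsup_n\operatorname{dist}\big(t^{-1}\bar F(t\,y\cdot h_n),D(y)\big)=0.\tag{5.5}$$

*Step 3. Passage from mean values to sets.* Write $F=G+r$ as in the definition of $\mathcal U$, and put $C=b\sum_j\|h^j\|$. By (5.5) and Lemma 3.2(3), we can fix $t>0$ so small that $tC\le1$ and
$$\limsup_n\operatorname{dist}\big(t^{-1}\bar G(t\,y\cdot h_n),D(y)\big)\le\tfrac25\qquad(y\in Y),\tag{5.6}$$
$$|r(S)|\le t/5\qquad\text{whenever }|S|\le(C+1)t.\tag{5.7}$$
We also require the ball in (5.7) to lie in a neighbourhood where $S^*$ is optimal, the discarded inequalities hold, and the equality functions are continuous.

By Theorem 3.3, the distances in (5.6) are equicontinuous functions of $y$. For all large $n$ they are therefore at most $3/5$ throughout $Y$. Apply that theorem to the directions $th^j$ and the map $S\mapsto(G(S),|S|)$. For a large $n$ we obtain a continuous $\Phi:Y\to\mathcal S$ with
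$$|G(\Phi(y))-\bar G(t\,y\cdot h_n)|\le t/5,\qquad|\Phi(y)|\le(C+1)t.$$
Define $\Psi:Y\to\mathbb R^{m+1}$ by
$$\Psi_i(y)=t^{-1}G_i(\Phi(y))\quad(i\le s),\qquad\Psi_i(y)=t^{-1}F_i(\Phi(y))\quad(i>s).$$
This map is continuous by (c). The preceding estimates and (5.7) give
$$\operatorname{dist}(\Psi(y),D(y))\le1\qquad(y\in Y).\tag{5.8}$$

*Step 4. Exact solution of the constraints.* Let
$$Z=\{z\in\mathbb R^{m+1}:z_i\le-1\ (i\le s),\ z_i=0\ (i>s)\}.$$
Let $\mathcal A$ be the compact convex set of affine maps
$$A(y)=w+\sum_jy_jd_j,\qquad |w|\le1,\quad d_j\in D_j.$$

We claim that $A(Y)$ meets $Z$ for every $A\in\mathcal A$. Otherwise, separation gives a unit vector $\lambda$ with
$$\lambda\cdot A(y)>\sup_{z\in Z}\lambda\cdot z\qquad(y\in Y).$$
The supremum is finite, so $\lambda\in\Lambda$ and the supremum equals $-\sum_{i\le s}\lambda_i\ge-(s+1)$. By (5.3), choose $j$ with $p_j(\lambda)\le-c$. Take $y_j=b$ and all other coordinates equal to one. Then (5.4) gives
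$$\lambda\cdot A(y)\le1+a-cb<-(s+1),$$
a contradiction. The claim follows.

On $Y\times\mathcal A$ consider the correspondence
$$(y,A)\longmapsto\{y'\in Y:A(y')\in Z\}\times\{A'\in\mathcal A:A'(y)=\Psi(y)\}.$$
Its graph is closed and its values are convex. They are nonempty by the claim and (5.8). Kakutani's theorem gives a fixed point $(y,A)$, at which $\Psi(y)=A(y)\in Z$.

Put $S=\Phi(y)$. Then $F_i(S)=0$ for $i>s$, and (5.7) gives $F_i(S)\le-4t/5$ for $0\le i\le s$. This contradicts local optimality and proves (1).

Under the first assumption of (2), inequality (5.2) excludes $\lambda_0=0$, and we divide by $\lambda_0$. The second assumption implies the first, by sublinearity. □

For a large class of data, (5.2) can be expressed without random modifications.

**Corollary 5.2.** *Let $S^*$ be a local solution, and assume (a) and (c). Suppose that $F_i=\varphi_i\circ G$, where the components of $G:\mathcal S\to\mathbb R^q$ are additive in the mean and the $\varphi_i$ are Lipschitz near $z=G(S^*)$.*

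*Then there are $\lambda\ne0$ satisfying (5.1) and $\zeta\in\partial^\diamond(\sum_i\lambda_i\varphi_i)(z)$ such that $H=\zeta\cdot G$ has the following property. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\sum_j\big(H(T_j)-H(S^*)\big)\ge-\varepsilon\tag{5.9}$$
*for every finite family $T_j\in\mathcal S$ whose sets $E_{T_j}$ are disjoint and have measures at most $\delta$.*

*In particular, if the $F_i$ themselves are additive in the mean, then (5.9) holds with $H=\sum_i\lambda_iF_i$.*

**Proof.** By Proposition 4.2(4), Theorem 5.1 applies. Take its multiplier $\lambda$ and put $\varphi=\sum_i\lambda_i\varphi_i$. Let $\mathcal K$ be the set of limits $\lim_n\Delta_G(h_n)$, over all directions for which the limit exists. This is a convex cone.

By (5.2) and Proposition 4.2(4), $\varphi^\diamond(z;w)\ge0$ on $\mathcal K$, and hence on its closure. If $\partial^\diamond\varphi(z)$ were disjoint from the dual cone of $\mathcal K$, strict separation would give $w\in\overline{\mathcal K}$ with $\varphi^\diamond(z;w)<0$. Thus some $\zeta\in\partial^\diamond\varphi(z)$ is nonnegative on $\mathcal K$.

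Suppose that (5.9) fails for a fixed $\varepsilon$ and every $\delta=1/n$. Giving weight one to the members $T_j\ne S^*$ of the offending families defines a direction with $\zeta\cdot\Delta_G(h_n)<-\varepsilon$. By Proposition 4.2(2), a subsequence of $\Delta_G(h_n)$ converges. Its limit $w$ belongs to $\mathcal K$ and satisfies $\zeta\cdot w\le-\varepsilon$, a contradiction.

For the last assertion, take $G=F$ and let the $\varphi_i$ be the coordinate functions. □

**Corollary 5.3.** *In Corollary 5.2, suppose that the components of $G$ are differentiable at $S^*$, with derivatives $f_l$. Then $f=\sum_l\zeta_lf_l$ satisfies*
$$\int_Xf\cdot(\chi_S-\chi_{S^*})\,d\mu\ge0\qquad(S\in\mathcal S).\tag{5.10}$$
*Equivalently, $f(x)\cdot(a-\chi_{S^*}(x))\ge0$ for a.a. $x$ and all $a\in v(x)$.*

**Proof.** Apply (5.9) to the elements that define a direction towards $S$. The integral terms add up to the left side of (5.10), and the sum of the remainders tends to zero. For the pointwise form, fix $a\in\{0,1\}^k$ and change $\chi_{S^*}$ to $a$ on the set where $a\in v(x)$ and the asserted inequality fails. By (5.10), this set is null. The converse follows by integration. □

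Taking $G=F$ and $m=s$ recovers [4, Theorem 5.1(1)]. Suppose in addition that some $\hat S\in\mathcal S$ satisfies
$$F_i(S^*)+\int_Xf_i\cdot(\chi_{\hat S}-\chi_{S^*})\,d\mu<0\qquad(1\le i\le s).$$
Then Theorem 5.1(2), with a direction towards $\hat S$, gives $\lambda_0=1$. This is the regularity condition used in the proof of [4, Theorem 5.1(2)]; the statement there has $F_i(\hat S)$ in place of $F_i(S^*)$.

In Euclidean space there is also a pointwise minimum principle without differentiability. Let $B(x,t)$ denote the closed ball with centre $x$ and radius $t$.

**Corollary 5.4.** *In Corollary 5.2, let $\mu$ be a Borel measure on a Borel set $X\subset\mathbb R^d$. Then, for a.a. $x$,*
$$\lim_{t\downarrow0}\frac{\inf\{H(T)-H(S^*):T\in\mathcal S,\ E_T\subset B(x,t)\}}{\mu(B(x,t))}=0.\tag{5.11}$$

**Proof.** The infimum is nonpositive, since $T=S^*$ is allowed. Fix $c>0$. Let $A$ be the set of points in the support of $\mu$ where the lower limit is less than $-c$, and suppose that its outer measure $\mu^*(A)$ is positive.

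Fix $\delta>0$. Every point of $A$ is the centre of arbitrarily small balls $B$ with $\mu(B)\le\delta$ for which some $T$ satisfies $E_T\subset B$ and $H(T)-H(S^*)<-c\mu(B)$. By the Vitali covering theorem for Radon measures [9, Theorem 2.8], a countable disjoint family of these balls covers almost all of $A$. A finite subfamily has total measure at least $\mu^*(A)/2$. The corresponding sum in (5.9) is at most $-c\mu^*(A)/2$. Since $\delta$ was arbitrary, this is a contradiction. Taking $c=1,1/2,1/3,\dots$ completes the proof. □

For the functions of Example 4.4, formula (5.11) gives one multiplier and one exceptional null set for all shapes and arrangements of small inclusions. For a fixed shape, the limiting quotient is a topological derivative. See [14] for its computation and for earlier maximum principles, including those of Raitums, and [1] for multiplier methods based on it.

The last example shows that two features of these results cannot be removed.

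**Example 5.5.** Let $X=[-1/2,1/2]$ with Lebesgue measure, $\mathcal S=M$, and $S^*=\emptyset$. If $G(\emptyset)=0$, then $S^*$ minimizes $-|G(S)|$ subject to $G(S)=0$. The Lagrangian is $L=-\lambda_0|G|+\lambda_1G$.

(1) Take
$$G(S)=\mu(S\cap[0,1/2])-\mu(S\cap[-1/2,0]).$$
The data are Lipschitz. For every nonzero $\lambda$ with $\lambda_0\ge0$, we have $L(S)=-(\lambda_0+|\lambda_1|)\mu(S)$ on all subsets of one half of $X$. Thus (5.9) with $H=L$ can fail for Lipschitz data. A direction towards that half also shows that Theorem 5.1 would be false if only $g=0$ were allowed in (4.1).

(2) Take
$$G(S)=\mu(S\cap[0,\mu(S)])-\mu(S\cap[-\mu(S),0]).$$
This function is Lipschitz too. For a direction with $\|g\|\le C$, where $C>0$, we have $\sum_Tg_n(T)|G(T)|\le2C\operatorname{mesh}g_n\to0$. By Lemma 3.2(2), $|R(tg_n)|\le2tC$ with probability tending to one. Hence
$$\limsup_n\mathbb E|G(R(tg_n))|\le4t^2C^2.$$
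Both $G$ and $-|G|$ are therefore additive in the mean. Nevertheless, $L(S)/\mu(S)=-(\lambda_0+|\lambda_1|)$ either for all small intervals $[0,t]$ or for all small intervals $[-t,0]$. No multiplier makes (5.11), with $H=L$, hold at $x=0$. So the exceptional null set is necessary.

Finally, suppose that $\mu$ has atoms and a nonzero nonatomic part. As in [4, Corollary 5.5], we may require $S$ to agree with $S^*$ on the union of the atoms. The element $S^*$ remains a local solution, and the results above apply on the nonatomic part whenever the restricted functions satisfy their hypotheses.
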